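\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\KL}[2]{\mathrm{KL}(#1\Vert #2)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\proj}{\mathrm{proj}_{\mathcal{M}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\stage}[1]{\par\smallskip\noindent\textbf{\underline{Stage #1.}}}
\allowdisplaybreaks

\title{Stability and Convergence Rates of\\ Discrete-time Iterative Markovian Fitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Discrete-time Iterative Markovian Fitting (D-IMF) computes a Schr\"odinger Bridge (SB) by alternating Markovian and reciprocal projections. It rests on a theorem of Gushchin et al.: a discrete process that is both Markovian and reciprocal is the SB. That theorem is qualitative, and the known convergence rates require a finite state space, large volatility, or one-dimensional Gaussians. We prove a quantitative version for every volatility $\epsilon>0$, every time grid and all marginals with finite second moments. It gives exponential convergence of D-IMF for bounded supports, with the optimal exponent as $\epsilon\to0$, and polynomial convergence for sub-Gaussian marginals. Exponential convergence fails in general. For Gaussian marginals we find the exact threshold $\epsilon_c$: the worst-case error over initial couplings decays exponentially if $\epsilon>\epsilon_c$ and only polynomially if $\epsilon<\epsilon_c$.
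\end{abstract}

\section{Introduction}\label{sec:intro}
Many generative models for unpaired translation approximate the Schr\"odinger Bridge, the dynamic form of entropic optimal transport. A standard way to compute it is \textbf{Iterative Markovian Fitting} (IMF) \cite{shi,peluchetti}. Gushchin et al.\ \cite{asbm} introduced a discrete-time version, \textbf{D-IMF}, which needs only a few time steps. Their main theorem identifies the SB as the only discrete process with given marginals that is both Markovian and reciprocal. They deduce that D-IMF converges, observe an exponential rate for Gaussians, and leave a proof of the rate open.

Exponential rates have since been proved on finite state spaces \cite{sokolov}, for Gaussian iterates in dimension one or at large volatility \cite{ipmf}, and for continuous-time IMF with strongly or weakly log-concave marginals at large volatility \cite{gcd}. None of these results covers \textbf{small volatility in $\R^D$, $D>1$}, even for bounded data.

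\medskip\noindent\textbf{Contributions.} We bound the rate of D-IMF from above and below, at all volatilities.
\begin{enumerate}[leftmargin=*]
\item \textbf{Stability.} We bound the KL divergence from a reciprocal process to the SB by its KL divergence to the set of Markovian processes (\S\ref{sec:main}). The theorem of \cite{asbm} is the case where the latter is zero.
\item \textbf{Rates.} We obtain explicit rates for all marginals with finite second moments (\S\ref{sec:rates}). For supports of radius $R$, $D\ge2$ and a grid containing $1/2$, halving the error takes $\exp((2+o(1))R^2/\epsilon)$ iterations in the worst case, and the constant $2$ is exact.
\item \textbf{Phase transition.} For Gaussian marginals we determine the volatility at which the worst-case rate changes from exponential to polynomial (\S\ref{sec:gauss}). Gaussian initial couplings, in contrast, converge exponentially at every volatility.
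\end{enumerate}

\noindent\textbf{Notations.} The marginals $p_0,p_1$ are probability measures on $\R^D$ with finite second moments; they need not have densities. Their couplings form the set $\Pi(p_0,p_1)$. We fix $\epsilon>0$, $N\ge1$ and a grid $0=t_0<t_1<\dots<t_{N+1}=1$. A process is a law of $(X_{t_0},\dots,X_{t_{N+1}})$, and we write $X=X_0$, $Y=X_1$. Mutual information is $I(\cdot\,;\cdot)$, and $h_2$ is the binary entropy in nats. For a matrix, $\|\cdot\|$ is the operator norm. For a signed measure it is the total mass of the variation.

\section{Background}\label{sec:background}
We recall the SB problem (\S\ref{sec:sb}) and then the D-IMF procedure (\S\ref{sec:dimf}).

\subsection{Schr\"odinger Bridge Problem}\label{sec:sb}
\textbf{Static problem.} The static SB $\pi^*$ minimizes
\[
F(\pi)=I_\pi(X;Y)-\epsilon^{-1}\E_\pi\ip XY,\qquad \pi\in\Pi(p_0,p_1).
\]
It exists, and it is the only coupling of the form
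\begin{equation}\label{eq:potentials}
d\pi^*=\exp\big(\varphi(x)+\psi(y)+\ip xy/\epsilon\big)\,d(p_0\otimes p_1),\qquad \varphi\in L^1(p_0),\ \psi\in L^1(p_1),
\end{equation}
see \cite[Theorem 4.2]{nutz}. Consequently the error of any $\pi\in\Pi(p_0,p_1)$ is
\begin{equation}\label{eq:H}
H(\pi):=\KL{\pi}{\pi^*}=F(\pi)-F(\pi^*).
\end{equation}

\noindent\textbf{Reciprocal processes.} Given $\pi$, draw $(X,Y)\sim\pi$ and fill in the grid with a Brownian bridge of volatility $\epsilon$. The resulting process $q_\pi$ is called reciprocal. The SB on the grid is $q^*=q_{\pi^*}$, and $\E^*$ denotes its expectation. It is Markovian by \eqref{eq:potentials}, and $\KL{q_\pi}{q^*}=H(\pi)$.

\subsection{Discrete-time Iterative Markovian Fitting}\label{sec:dimf}
The Markovian projection $\proj(q)$ is the Markov chain whose consecutive pairs $(X_{t_{n-1}},X_{t_n})$ have the same laws as under $q$. D-IMF starts from $\pi_0\in\Pi(p_0,p_1)$ and lets $\pi_{l+1}$ be the law of $(X,Y)$ under $\proj(q_{\pi_l})$. We write $H_l=H(\pi_l)$ and always assume $H_0<\infty$. This holds for the independent coupling.

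For absolutely continuous processes of finite entropy, \cite[Theorem 3.1]{asbm} states that $\pi=\pi^*$ whenever $q_\pi$ is Markovian, and \cite[Theorem 3.6]{asbm} states that $H_l\to0$.

\section{Stability and Rates of D-IMF}\label{sec:results}
In \S\ref{sec:defect} we measure how far a reciprocal process is from being Markovian. The main theorem is in \S\ref{sec:main}, the rates in \S\ref{sec:rates}, and the Gaussian case in \S\ref{sec:gauss}. We compare with earlier work in \S\ref{sec:prior}. All \underline{proofs} are in Appendix~\ref{app:proofs}.

\subsection{Markov defect of a reciprocal process}\label{sec:defect}
Fix any $t\in\{t_1,\dots,t_N\}$ and put
\[
Z=X_t,\qquad M=(1-t)X+tY,\qquad \sigma^2=\epsilon t(1-t).
\]
Under $q_\pi$, the law of $Z$ given $(X,Y)$ is $\cN(M,\sigma^2I_D)$. The \emph{Markov defect} of $\pi$ is $J(\pi)=I(X;Y\mid Z)$, computed under $q_\pi$.

\begin{lemma}[Properties of the defect]\label{lem:defect}\leavevmode
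\begin{enumerate}[(i)]
\item $J(\pi)\le\KL{q_\pi}{m}$ for every Markovian process $m$.
\item $H_{l+1}\le\KL{\proj(q_{\pi_l})}{q^*}\le H_l-J(\pi_l)$.
\item $I_\pi(X;Y)\le J(\pi)+\E_\pi|M|^2/(2\sigma^2)$. In particular, $J(\pi)<\infty$ implies $H(\pi)<\infty$.
\end{enumerate}
\end{lemma}

\subsection{Main Theorem}\label{sec:main}
Define
\begin{gather*}
c(r)=\max\Big\{e^{-r^2/2-r\sqrt D},\ \tfrac12e^{-5r^2}\Big\},\\
\tau(R)=\int_{|x|>R}|x|^2\,d(p_0+p_1),\qquad
\Delta(R)=\frac{3\tau(R)}{\sigma^2}+2h_2\Big(\frac{\tau(R)}{R^2}\Big).
\end{gather*}
The second term in $c(r)$ does not depend on the dimension, and $\Delta(R)\to0$ as $R\to\infty$. A law $\nu$ satisfies the log-Sobolev inequality LSI$(C)$ if $\KL\mu\nu\le\frac C2\int|\nabla\log\frac{d\mu}{d\nu}|^2d\mu$ for all $\mu$.

\begin{theorem}[An almost Markovian reciprocal process is close to the SB]\label{thm:main}
Let $\pi\in\Pi(p_0,p_1)$.
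\begin{enumerate}[(a)]
\item If $p_0,p_1$ are supported in balls of radii $R_0,R_1$, then
\[
J(\pi)\ge c(r)\,H(\pi),\qquad r=\big((1-t)R_0+tR_1\big)/\sigma .
\]
\item For arbitrary $p_0,p_1$ and every $R>0$ with $\tau(R)\le R^2/2$,
\[
J(\pi)\ge\tfrac13\,c(R/\sigma)\,\big(H(\pi)-\Delta(R)\big).
\]
\item Suppose that $\pi^*(dx|y)$ satisfies $\mathrm{LSI}(\epsilon\kappa_0)$ for a.e.\ $y$, that $\pi^*(dy|x)$ satisfies $\mathrm{LSI}(\epsilon\kappa_1)$ for a.e.\ $x$, and that $\kappa_0\kappa_1<1$. Then
\[
J(\pi)\ge c_\kappa H(\pi),\qquad
c_\kappa=\frac{t(1-t)(1-\kappa_0\kappa_1)}{(t\kappa_1+1-t)((1-t)\kappa_0+t)} .
\]
If each $p_i$ is $\alpha_i$-strongly log-concave and $\epsilon^2\alpha_0\alpha_1>1$, this applies with $\kappa_i=1/(\epsilon\alpha_i)$.
\end{enumerate}
\end{theorem}

By Lemma~\ref{lem:defect}(i), the left-hand sides may be replaced by $\KL{q_\pi}{m}$ for any Markovian $m$. If $q_\pi$ itself is Markovian, letting $R\to\infty$ in (b) gives $\pi=\pi^*$. This recovers \cite[Theorem 3.1]{asbm}.

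\subsection{Convergence rates of D-IMF}\label{sec:rates}
We measure worst-case behavior over initial couplings by
\[
\Lambda_l=\sup\{H_l/H_0:\ 0<H_0<\infty\},\qquad \mathcal E_l=\sup\{H_l:\ H_0\le1\}.
\]

\begin{theorem}[Rates of D-IMF]\label{thm:rates}
In cases (a), (b), (c) of Theorem~\ref{thm:main}, respectively,
\[
H_l\le(1-c(r))^lH_0,\qquad
H_l\le\big(1-\tfrac13c(R/\sigma)\big)^lH_0+\Delta(R),\qquad
H_l\le(1-c_\kappa)^lH_0 .
\]
In particular, $\mathcal E_l\to0$ for all marginals. If $\int e^{a|x|^2}d(p_0+p_1)<\infty$ for some $a>0$, then $\mathcal E_l\le l^{-2a\sigma^2+o(1)}$. If the marginals have finite moments of order $p>2$, then $\mathcal E_l=O((\log l)^{1-p/2})$.
\end{theorem}

For $t=1/2$ and $R_0=R_1=R$ we have $c(r)\ge\exp(-2R^2/\epsilon-2R\sqrt{D/\epsilon})$. The leading term cannot be improved.

\begin{proposition}[The exponent for bounded supports is exact]\label{prop:circle}
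Let $D\ge2$ and let $p_0=p_1$ be uniform on a circle of radius $R$. For every grid there is a constant $C$ such that, for all small $\epsilon$ and all $l$,
\[
\Lambda_l\ge\big(1-C\epsilon^{-N-3/2}e^{-2R^2/\epsilon}\big)^{2l}.
\]
Hence, if the grid contains $1/2$, then $\min\{l:\Lambda_l\le\frac12\}=\exp((2+o(1))R^2/\epsilon)$ as $\epsilon\to0$.
\end{proposition}

For sub-Gaussian marginals, a polynomial rate can occur from the standard initialization.

\begin{proposition}[Slow convergence from the independent coupling]\label{prop:indep}
For every $\epsilon$ and every grid there are sub-Gaussian $p_0,p_1$ on $\R^2$ with bounded densities such that $\pi_0=p_0\otimes p_1$ gives $H_l\ge\frac12(4+2Nl)^{-8}$ for all large $l$.
\end{proposition}

\subsection{Phase Transition of D-IMF for Gaussian Distributions}\label{sec:gauss}
Let $p_i=\cN(\mu_i,\Sigma_i)$ with $\Sigma_i\succ0$. Put
\[
G_1=\Sigma_0^{-1/2}\Big[\big(\Sigma_0^{1/2}\Sigma_1\Sigma_0^{1/2}+\tfrac{\epsilon^2}4I_D\big)^{1/2}-\tfrac\epsilon2I_D\Big]\Sigma_0^{-1/2},
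\]
define $G_0$ by exchanging the indices, and let $\kappa_i=\|G_i\|$.

\begin{theorem}[Exact threshold for Gaussian marginals]\label{thm:gauss}
The equation $\kappa_0\kappa_1=1$ has a unique solution $\epsilon=\epsilon_c\ge0$. It is positive unless $\Sigma_1$ is a multiple of $\Sigma_0$. If $\Sigma_0$ and $\Sigma_1$ commute, then
\[
\epsilon_c=\min_{\lambda>0}\|\lambda\Sigma_0-\lambda^{-1}\Sigma_1\| .
\]
For arbitrary $\Sigma_0,\Sigma_1$ and every grid, the following holds.
\begin{enumerate}[(a)]
\item If $\epsilon>\epsilon_c$, then $\mathcal E_l\le\Lambda_l\le(1-c_\kappa)^l$ with $c_\kappa>0$.
\item If $\epsilon<\epsilon_c$, then $\Lambda_l=1$ for every $l$, and there is $C<\infty$ with $l^{-C}\le\mathcal E_l\le l^{-1/C}$ for all large $l$.
\end{enumerate}
\end{theorem}

The slow initial couplings in (b) have densities and finite entropy, so they lie in the class considered in \cite{asbm}. As an example, take $\Sigma_0=\mathrm{diag}(1,s)/\alpha_0$ and $\Sigma_1=\mathrm{diag}(s,1)/\alpha_1$ with $0<s<1$. Then $\epsilon_c=(1-s)/\sqrt{\alpha_0\alpha_1}$. Letting $s\to0$ shows that the constant $1$ in the condition $\epsilon^2\alpha_0\alpha_1>1$ of Theorem~\ref{thm:main}(c) is optimal.

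The mechanism behind (b) is as follows. Below the threshold one can pair a far tail of $p_0$ with a far tail of $p_1$ so that, at the grid times, the paired mass lies where the SB has much less mass. The Markovian projection then has almost nothing to mix it with. Experiments with Gaussian iterates, such as \cite[\S4.1]{asbm}, cannot detect this.

\begin{proposition}[Gaussian initial couplings converge exponentially]\label{prop:gaussinit}
For every $D$, every $\epsilon>0$, every grid and every nondegenerate Gaussian $\pi_0\in\Pi(p_0,p_1)$, there is $c>0$ with $H_l\le(1-c)^lH_0$ for all $l$.
\end{proposition}

\subsection{Relation to Prior Works}\label{sec:prior}
We take the contributions of \S\ref{sec:intro} in order.

\medskip\noindent\textbf{Stability.} The exact characterization is due to \cite{asbm}, and was extended to finite spaces with Markov references in \cite{csbm}. We start from the separation of variables used in \cite{asbm}. We make it quantitative by a Doeblin minorization and an entropy comparison in the manner of Holley and Stroock \cite{hs}. The truncation in Theorem~\ref{thm:main}(b) uses the shadow coupling of Eckstein and Nutz \cite{en}. Part (c) uses the heat-flow contraction of Chen et al.\ \cite{ccsw}.

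\medskip\noindent\textbf{Rates.} On a finite space $\mathcal X$ with a positive Markov reference, Sokolov and Korotin \cite{sokolov} prove the factor $1-(\varepsilon_q^{N+2}\varepsilon_0\varepsilon_1)^3/4$. Here $\varepsilon_q$ is the least probability of a bridge path and $\varepsilon_i=\min p_i$. Our argument improves this to $1-|\mathcal X|^N\varepsilon_q$ (see the remark in Appendix~\ref{app:main}). For bounded supports in $\R^D$, Kholkin et al.\ \cite{ipmf} prove weak convergence of the couplings, without a rate, for a procedure that generalizes IMF. They use a Doeblin minorization to control its marginals.

Gentiloni Silveri, Conforti and Durmus \cite{gcd} prove exponential convergence of continuous-time IMF for strongly or weakly log-concave marginals and a large time horizon, which here means large $\epsilon$. They also allow Langevin references, which we do not treat. Theorem~\ref{thm:main}(c) is a result of their type for D-IMF, with an optimal threshold. Parts (a) and (b) need neither convexity nor large $\epsilon$. Theorem~\ref{thm:rates} also holds for continuous-time IMF whenever its Pythagorean identity \cite[Lemma 6]{shi} does, since that identity and Lemma~\ref{lem:defect}(i) again give $H_{l+1}\le H_l-J(\pi_l)$.

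Hertrich, Chambolle and Delon \cite{hcd} build non-optimal fixed points of rectified flow from separated clusters, and suggest that IMF becomes arbitrarily slow as $\epsilon\to0$. Proposition~\ref{prop:circle} gives the exact order of this slowdown for D-IMF. Our other two lower bounds use a similar separation, placed in the tails at fixed $\epsilon$.

\medskip\noindent\textbf{Phase transition.} Kholkin et al.\ \cite{ipmf} prove exponential convergence of Gaussian iterates when $D=1$ or $\epsilon$ is large, and conjecture it for all $D$ and $\epsilon$. Proposition~\ref{prop:gaussinit} proves the D-IMF case of this conjecture, using their optimality matrix. We know of no earlier result that rules out an exponential rate for D-IMF.

\section{Discussion}
\textbf{Potential impact.} Theorem~\ref{thm:main} applies to any coupling with the correct marginals, however it was obtained. It bounds the error by a conditional mutual information that does not involve the unknown bridge, so it can serve as a certificate for other SB solvers. The lower bounds show that the speed of D-IMF depends on the tails of the data and on the initial coupling in ways that Gaussian test cases hide.

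\underline{Limitations} are listed in Appendix~\ref{app:limits}.

\appendix
\section{Limitations and Future Work}\label{app:limits}
\textbf{Remaining gaps.} The case $\epsilon=\epsilon_c$ is open, and the exponents in our polynomial upper and lower bounds do not match. Theorem~\ref{thm:gauss}(b) is a worst-case statement: its slow initial coupling depends on $l$. Proposition~\ref{prop:indep} gives a single slow trajectory, but for non-Gaussian marginals.

\medskip\noindent\textbf{Scope.} All projections are assumed exact. The lower bounds concern a fixed finite grid. We do not know whether continuous-time IMF has a similar transition.

\section{Proofs}\label{app:proofs}
We use the function $\Psi(a,b)=a\log(a/b)-a+b\ge0$, with $\Psi(0,b)=b$. It is homogeneous of degree one, and the KL divergence between two probability densities is the integral of $\Psi$.

\subsection{Proofs for Statements in Sections \ref{sec:defect} and \ref{sec:main}}\label{app:main}

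\begin{proof}[Proof of Lemma~\ref{lem:defect}]
Let $m$ be Markovian with $\KL qm<\infty$. Write $q_n$ and $q_{n-1,n}$ for the one-time and two-time marginals of $q$, and $f_n$, $f_{n-1,n}$ for their densities with respect to those of $m$. Then
\[
\frac{d\,\proj(q)}{dm}=\prod_{n=1}^{N+1}f_{n-1,n}\Big/\prod_{n=1}^Nf_n .
\]
The logarithm of each factor is $q$-integrable and has the same law under $q$ and $\proj(q)$. This gives the Pythagorean identity (cf.\ \cite[Proposition B.1]{asbm})
\begin{equation}\label{eq:pyth}
\begin{split}
\KL qm-\KL q{\proj(q)}&=\KL{\proj(q)}m\\
&=\sum_{n=1}^{N+1}\KL{q_{n-1,n}}{m_{n-1,n}}-\sum_{n=1}^N\KL{q_n}{m_n}.
\end{split}
\end{equation}
On the grid $\{0,t,1\}$ we have $\KL{q_\pi}{\proj(q_\pi)}=J(\pi)$. So \eqref{eq:pyth} gives (i) on that grid, and data processing gives it on the full grid.

The first inequality in (ii) is data processing. The second follows from \eqref{eq:pyth} with $m=q^*$ and from (i).

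For (iii), the chain rule gives $I(X;Y)\le J(\pi)+I(X;Z)$. Moreover,
\[
I(X;Z)\le I(X,Y;Z)\le\E\,\KL{\cN(M,\sigma^2I_D)}{\cN(0,\sigma^2I_D)}=\E|M|^2/(2\sigma^2).\qedhere
\]
\end{proof}

In the proof of Theorem~\ref{thm:main} we may assume $J(\pi)<\infty$. Then $I_\pi(X;Y)$ and $H(\pi)$ are finite by Lemma~\ref{lem:defect}(iii).

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Translating either marginal changes neither $H$ nor $J$, so we center both balls at $0$. Then $|M|\le r\sigma$. Let $\nu=p_0\otimes p_1$, $\rho=d\pi/d\nu$ and $\rho^*=d\pi^*/d\nu$. Let $\xi\sim\cN(0,I_D)$, with density $\phi$.

\stage1 \emph{The defect is a weighted integral of upper bounds for $H$.}
Call $v$ \emph{admissible} if $v(x,y)=\ip xy/\epsilon+a(x)+b(y)$ with $a,b$ bounded on the supports. For such $v$,
\[
\int\Psi(\rho,e^v)\,d\nu=F(\pi)-\int a\,dp_0-\int b\,dp_1-1+\int e^v\,d\nu .
\]
Subtracting the same identity for $\pi^*$ and using \eqref{eq:H}, we get
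\begin{equation}\label{eq:var}
\int\Psi(\rho,e^v)\,d\nu=H(\pi)+\int\Psi(\rho^*,e^v)\,d\nu\ge H(\pi).
\end{equation}

Let $k(z|x,y)$ be the density of $\cN((1-t)x+ty,\sigma^2I_D)$. Let $q(z|x)$, $q(z|y)$ and $q(z)$ be its averages under $\pi(dy|x)$, $\pi(dx|y)$ and $\pi$. With respect to $\nu\otimes dz$, the law of $(X,Y,Z)$ has density $\rho k$, and its Markovian projection on $\{0,t,1\}$ has density $q(z|x)q(z|y)/q(z)$. Put
\[
v_z(x,y)=\log\frac{q(z|x)\,q(z|y)}{q(z)\,k(z|x,y)} .
\]
By homogeneity of $\Psi$,
\begin{equation}\label{eq:J}
J(\pi)=\iint k(z|x,y)\,\Psi(\rho,e^{v_z})\,d\nu\,dz .
\end{equation}
The only term of $-\log k$ that involves both $x$ and $y$ is $t(1-t)\ip xy/\sigma^2=\ip xy/\epsilon$. So every $v_z$ is admissible, with $|a|,|b|\le\mathrm{const}\cdot(1+|z|^2)$.

\stage2 \emph{The first constant.}
Since $|M|\le r\sigma$, we have $k(z|x,y)\ge\sigma^{-D}\phi(z/\sigma)\,e^{-r|z|/\sigma-r^2/2}$. Insert this in \eqref{eq:J} and apply \eqref{eq:var} for each $z$. By Jensen's inequality,
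\[
J(\pi)\ge e^{-r^2/2}\,\E e^{-r|\xi|}\,H(\pi)\ge e^{-r^2/2-r\sqrt D}H(\pi).
\]

\stage3 \emph{The dimension-free constant.}
The average $\bar v=\E v_{\sigma\xi}$ is admissible. Fix $(x,y)$ and put $\mu=((1-t)x+ty)/\sigma$, so that $|\mu|\le r$. By \eqref{eq:var} and \eqref{eq:J}, it suffices to prove
\begin{equation}\label{eq:pointwise}
\Psi(\rho,e^{\bar v})\le2e^{5r^2}\,\E\,\Psi\big(\rho,e^{v_{\sigma(\xi+\mu)}}\big).
\end{equation}
Differentiating the Gaussian mixtures gives
\[
\sigma^2\nabla_zv_z=t\big(\E[Y|x,z]-\E[Y|z]\big)+(1-t)\big(\E[X|y,z]-\E[X|z]\big).
\]
Hence $g\mapsto v_{\sigma g}$ is $2r$-Lipschitz. If $\rho(x,y)=0$, then \eqref{eq:pointwise} follows from $\bar v\le\E v_{\sigma(\xi+\mu)}+2r^2$ and Jensen's inequality.

Otherwise put $u(g)=v_{\sigma g}-\log\rho$ and $\bar u=\E u(\xi)$. We have $\Psi(\rho,\rho e^u)=\rho\,u^2w(u)$, where $w(u)=\int_0^1(1-s)e^{su}ds$. Note that $w(\bar u)/w(u)\le1+e^{\bar u-u}$ and $\phi(g)^2/\phi(g-\mu)=e^{|\mu|^2}\phi(g+\mu)$. By Cauchy--Schwarz,
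\begin{align*}
\bar u^2w(\bar u)&\le\int u^2w(u)\,\phi(g-\mu)\,dg\cdot\int\frac{w(\bar u)}{w(u)}\,\frac{\phi(g)^2}{\phi(g-\mu)}\,dg\\
&\le\int u^2w(u)\,\phi(g-\mu)\,dg\cdot e^{r^2}\big(1+\E e^{\bar u-u(\xi-\mu)}\big).
\end{align*}
An $L$-Lipschitz function satisfies the Gaussian concentration bound $\E e^{\bar u-u(\xi)}\le e^{L^2/2}$ \cite{bgl}. With $L=2r$ we get $\E e^{\bar u-u(\xi-\mu)}\le e^{2r^2}e^{2r^2}$, and \eqref{eq:pointwise} follows.
\end{proof}

\noindent\textbf{Remark.} For a positive Markov reference $Q$ on a finite space, $k(z|x,y)=Q(z|x)Q(y|z)/Q(y|x)$. Stage 1 then holds with $\log Q(y|x)$ in place of $\ip xy/\epsilon$, both in $F$ and in the definition of admissibility. It gives $J\ge\sum_z\min_{x,y}k(z|x,y)\,H\ge|\mathcal X|^N\varepsilon_qH$, as claimed in \S\ref{sec:prior}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Write $\tau=\tau(R)$, $c=c(R/\sigma)\le1$, $B=\{|X|\le R,\ |Y|\le R\}$ and $\delta=\pi(B^c)$. Then
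\begin{equation}\label{eq:tail}
\delta R^2\le\E_\pi\big[\max(|X|,|Y|)^2\,1_{B^c}\big]\le\tau ,
\end{equation}
so $\delta\le\tau/R^2\le1/2$. If $\delta=0$, part (a) applies. Otherwise let $\tilde\pi=\pi(\cdot|B)$ and $\pi'=\pi(\cdot|B^c)$. Let $(\tilde X,\tilde Y)$ equal $(X,Y)\sim\pi$ on $B$, and an independent draw from $\tilde\pi$ on $B^c$. Its law is $\tilde\pi$.

\stage1 \emph{From $\pi$ to $\tilde\pi$.}
By the chain rule, conditioning on $1_B$ changes a mutual information by at most $h_2(\delta)$. Thus
\[
I_\pi(X;Y)\le I_{\tilde\pi}(X;Y)+\delta I_{\pi'}(X;Y)+h_2(\delta),\qquad
\delta J(\pi')\le J(\pi)+h_2(\delta).
\]
Lemma~\ref{lem:defect}(iii) and \eqref{eq:tail} give $\delta I_{\pi'}(X;Y)\le\delta J(\pi')+\tau/(2\sigma^2)$. Also $|\E\ip XY-\E\ip{\tilde X}{\tilde Y}|\le2\tau$ by \eqref{eq:tail}. Therefore
\begin{equation}\label{eq:b1}
F(\pi)\le F(\tilde\pi)+J(\pi)+2h_2(\delta)+\frac\tau{2\sigma^2}+\frac{2\tau}\epsilon .
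\end{equation}

\stage2 \emph{A competitor for $\tilde\pi$.}
Draw $(X^*,Y^*)\sim\pi^*$. Apply the kernel $\mathrm{Law}(\tilde X|X)$ to $X^*$ and, independently, the kernel $\mathrm{Law}(\tilde Y|Y)$ to $Y^*$. The law $\hat\pi$ of the output $(\hat X,\hat Y)$ has the same marginals as $\tilde\pi$, and $I(\hat X;\hat Y)\le I(X^*;Y^*)$. The output differs from the input with probability at most $2\delta$, and always
\[
|\ip{\hat X}{\hat Y}-\ip{X^*}{Y^*}|\le2R^2+|X^*|^21_{|X^*|>R}+|Y^*|^21_{|Y^*|>R}.
\]
Hence
\begin{equation}\label{eq:b2}
F(\hat\pi)\le F(\pi^*)+(4\delta R^2+\tau)/\epsilon\le F(\pi^*)+5\tau/\epsilon .
\end{equation}

\stage3 \emph{Comparison.}
Work on the grid $\{0,t,1\}$ and let $m=\proj(q_\pi)$. Since $B$ is a product set, $m(\cdot|B)$ is Markovian. The chain rule and Lemma~\ref{lem:defect}(i) give
\[
J(\pi)=\KL{q_\pi}m\ge(1-\delta)\,\KL{q_{\tilde\pi}}{m(\cdot|B)}\ge\tfrac12J(\tilde\pi).
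\]
Part (a) and \eqref{eq:H}, applied to the marginals of $\tilde\pi$, now give $F(\tilde\pi)\le F(\hat\pi)+2J(\pi)/c$. Add \eqref{eq:b1} and \eqref{eq:b2}, and use $1/\epsilon\le1/(4\sigma^2)$. We obtain $H(\pi)\le3J(\pi)/c+\Delta(R)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
We use the following result, which is the forward step in the proof of \cite[Theorem 3]{ccsw}. If $\nu$ satisfies LSI$(C)$, then for all $\mu$ and $s>0$,
\begin{equation}\label{eq:sdpi}
\KL{\mu*\cN(0,sI_D)}{\nu*\cN(0,sI_D)}\le\frac C{C+s}\,\KL\mu\nu .
\end{equation}
Let $q=q_\pi$. Identity \eqref{eq:pyth} on $\{0,t,1\}$ with $m=q^*$ gives
\[
H(\pi)-J(\pi)\le\KL{q_{XZ}}{q^*_{XZ}}+\KL{q_{ZY}}{q^*_{ZY}} .
\]
Given $X=x$, the variable $(Z-(1-t)x)/t$ is $Y$ plus independent Gaussian noise of variance $\epsilon(1-t)/t$. Apply \eqref{eq:sdpi} to $\pi(\cdot|x)$ and $\pi^*(\cdot|x)$, and integrate over their common marginal $p_0$. This bounds the first term by $\frac{t\kappa_1}{t\kappa_1+1-t}H(\pi)$. By symmetry the second is at most $\frac{(1-t)\kappa_0}{(1-t)\kappa_0+t}H(\pi)$. The two fractions sum to $1-c_\kappa$.

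Finally, $\pi^*(dy|x)\propto e^{\psi(y)+\ip xy/\epsilon}p_1(dy)$, and $-\psi(y)=\log\int e^{\varphi(x')+\ip{x'}y/\epsilon}dp_0(x')$ is convex. So if $p_1$ is $\alpha_1$-strongly log-concave, then so is $\pi^*(dy|x)$, and it satisfies LSI$(1/\alpha_1)$ by the Bakry--\'Emery criterion \cite{bgl}. The other conditional law is treated in the same way.
\end{proof}

\subsection{Proofs for Statements in Section \ref{sec:rates}}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
Combine Theorem~\ref{thm:main} with Lemma~\ref{lem:defect}(ii) and iterate. In case (b) the recursion is $H_{l+1}-\Delta\le(1-c/3)(H_l-\Delta)$.

Now fix $s\in(0,1)$ and take $R^2=2s\sigma^2\log l$. Then $c(R/\sigma)\ge l^{-s-o(1)}$, so
\[
\mathcal E_l\le\exp(-l^{1-s-o(1)})+\Delta(R)\to0 .
\]
In the sub-Gaussian case $\tau(R)=O(R^2e^{-aR^2})$, so $\Delta(R)\le l^{-2as\sigma^2+o(1)}$, and we let $s\uparrow1$. With moments of order $p$, both $\tau(R)$ and $\Delta(R)$ are $O(R^{2-p})$.
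\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:circle}]
Center the circle at $0$. By symmetry and \eqref{eq:potentials}, $d\pi^*\propto e^{-|x-y|^2/(2\epsilon)}d(p_0\otimes p_1)$. Norms and inner products of functions are taken in $L^2(q^*)$.

\stage1 \emph{Linearization.}
Put
\[
\mathcal Q=\E^*[\,\cdot\,|X_0]+\sum_{n=1}^{N+1}\big(\E^*[\,\cdot\,|X_{t_{n-1}},X_{t_n}]-\E^*[\,\cdot\,|X_{t_{n-1}}]\big).
\]
Each summand is an orthogonal projection, and their ranges are mutually orthogonal by the Markov property. So $\mathcal Q$ is the orthogonal projection onto sums of functions of consecutive pairs. Hence $Lg=\E^*[\mathcal Qg|X,Y]$ defines a self-adjoint operator on $L^2(\pi^*)$ with $\ip g{Lg}=\|\mathcal Qg\|_2^2$.

Let $g(x,y)$ be bounded and nonzero, with $\E^*[g|X]=\E^*[g|Y]=0$. For small $s$, start from the coupling $\pi_0=(1+sg)\pi^*$. The product formula in the proof of Lemma~\ref{lem:defect} shows by induction that $d\pi_l/d\pi^*=1+sL^lg+O(s^2)$ uniformly, for each fixed $l$. Thus $H_l=\frac12s^2\|L^lg\|_2^2+O(s^3)$. Let $s\to0$ and apply Jensen's inequality to the spectral measure of $L$:
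\begin{equation}\label{eq:lin}
\Lambda_l\ge\frac{\|L^lg\|_2^2}{\|g\|_2^2}\ge\Big(\frac{\ip g{Lg}}{\|g\|_2^2}\Big)^{2l}=\Big(1-\frac{\|g-\mathcal Qg\|_2^2}{\|g\|_2^2}\Big)^{2l}.
\end{equation}

\stage2 \emph{A slow direction.}
In this stage we replace each $X_{t_n}$ by its projection on the plane of the circle. Let $g(x,y)\in(-\frac12,\frac12]$ be the signed angle from $x$ to $y$, measured in full turns. Reflection symmetry gives $\E^*[g|X]=\E^*[g|Y]=0$, and Laplace's method gives $\|g\|_2^2\asymp\epsilon$. The function $\tilde g=\sum_ng(X_{t_{n-1}},X_{t_n})$ lies in the range of $\mathcal Q$, so
\[
\|g-\mathcal Qg\|_2^2\le\|g-\tilde g\|_2^2\le(N+2)^2\,q^*(\tilde g\ne g).
\]

Almost surely the polygonal path through the $X_{t_n}$ avoids $0$, and $\tilde g$ is the total angle it sweeps. Since $\tilde g-g$ is an integer, $\tilde g\neq g$ forces $|\tilde g|\ge\frac12$. The path then visits a point orthogonal to $X$ and, no earlier, a point orthogonal to $Y$. Its length is therefore at least $2R$, and by Cauchy--Schwarz
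\[
S:=\sum_{n=1}^{N+1}\frac{|X_{t_n}-X_{t_{n-1}}|^2}{t_n-t_{n-1}}\ge4R^2 .
\]
For a planar Brownian bridge, $S=|X-Y|^2+\epsilon\chi$, where $\chi$ is chi-squared with $2N$ degrees of freedom and independent of $(X,Y)$. For $\epsilon<1$ we have $\E e^{(1-\epsilon)\chi/2}=\epsilon^{-N}$. Also
\[
\E^*e^{|X-Y|^2/(2\epsilon)}=\Big(\int e^{-|x-y|^2/(2\epsilon)}d(p_0\otimes p_1)\Big)^{-1}=O(\epsilon^{-1/2}).
\]
Markov's inequality for $e^{(1-\epsilon)S/(2\epsilon)}$ gives $q^*(\tilde g\ne g)=O(\epsilon^{-N-1/2}e^{-2R^2/\epsilon})$. With \eqref{eq:lin} this proves the lower bound. The matching upper bound is Theorem~\ref{thm:rates} with $t=1/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:indep}]
Let $p_0$ and $p_1$ be the laws of $2^K(1,0)+V$ and $2^K(1,1)+V$. Here $V$ is uniform on the unit disc, and $K\ge0$ is an independent integer whose tails $w_k=\mathbb P(K\ge k)$ are chosen below. For large $k$ define, with superscripts for coordinates,
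\[
A=\{X^{(1)}>\tfrac34\,2^k\},\qquad B_n=\{X_{t_n}^{(2)}>\tfrac34\,t_n2^k\}\quad(1\le n\le N+1),\qquad P=A\cap B_{N+1}.
\]
The events $A$ and $B_{N+1}$ say that the index $K_X$ of $X$, respectively $K_Y$ of $Y$, is at least $k$.

Under any reciprocal process with these marginals, $X^{(2)}_{t_n}$ is the sum of $t_n2^{K_Y}$, a term bounded by $1$, and centered Gaussian noise of variance at most $\epsilon$. So there is $b\in(0,\frac1{16\epsilon}]$, depending only on $\epsilon$ and the grid, such that $B_n\triangle B_{N+1}$ has probability at most $e^{-b4^k}$ for all large $k$. Choose $w_k=e^{-b4^k/2}$ for $k\ge1$. The marginals are then sub-Gaussian and have bounded densities.

We have $P\subset(A\cap B_1)\cup\bigcup_{n=1}^N(B_{n+1}\setminus B_n)$. The Markovian projection preserves the probability of each set on the right. Hence
\[
\pi_{l+1}(P)\le\pi_l(P)+\sum_{n=1}^Nq_{\pi_l}(B_n\triangle B_{N+1}),\qquad\text{so}\qquad \pi_l(P)\le(1+Nl)w_k^2 .
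\]

Next we bound $\pi^*(P)$. If $x,y$ have indices at least $k$ and $x',y'$ have indices below $k$, then $\ip{x-x'}{y-y'}\ge4^k/8$ for large $k$. By \eqref{eq:potentials}, the density $\rho^*$ of $\pi^*$ then satisfies
\[
\rho^*(x,y')\rho^*(x',y)\le e^{-4^k/(8\epsilon)}\rho^*(x,y)\rho^*(x',y').
\]
Integrating over such quadruples gives $(w_k-\pi^*(P))^2\le w_k^4$. Therefore $\pi^*(P)-\pi_l(P)\ge w_k-(2+Nl)w_k^2$.

For large $l$, take the least $k$ with $(2+Nl)w_k\le\frac12$. Then $w_k=w_{k-1}^4\ge(4+2Nl)^{-4}$, and Pinsker's inequality gives $H_l\ge w_k^2/2$.
\end{proof}

\subsection{Proofs for Statements in Section \ref{sec:gauss}}
By translation we assume $\mu_0=\mu_1=0$. One checks that $G_1\Sigma_0G_1+\epsilon G_1=\Sigma_1$. So $X\sim p_0$ and $Y|X\sim\cN(G_1X,\epsilon G_1)$ define a coupling of the form \eqref{eq:potentials}, which must be $\pi^*$ (cf.\ \cite{janati}). By symmetry $X|Y\sim\cN(G_0Y,\epsilon G_0)$. The covariance $S_*$ of $\pi^*$ therefore satisfies
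\begin{equation}\label{eq:precision}
\epsilon S_*^{-1}=\begin{pmatrix}G_0^{-1}&-I_D\\-I_D&G_1^{-1}\end{pmatrix}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}, threshold and upper bounds]
For $s>0$, the function $\epsilon\mapsto\sqrt{s+\epsilon^2/4}-\epsilon/2$ decreases strictly to $0$. Hence $\kappa_0\kappa_1$ is continuous and decreases strictly to $0$. At $\epsilon=0$ we have $G_0=G_1^{-1}$, so $\kappa_0\kappa_1$ is the condition number of $G_1$. It is at least $1$, with equality exactly when $\Sigma_1$ is a multiple of $\Sigma_0$. This proves the first two claims.

Suppose that $\Sigma_0,\Sigma_1$ are diagonal, with entries $a_i,b_i$. The entries of $G_1$ are the positive roots of $a_ig^2+\epsilon g=b_i$. Thus $\kappa_1\le\lambda$ if and only if $b_i/\lambda-\lambda a_i\le\epsilon$ for all $i$. Likewise $\kappa_0\le1/\lambda$ if and only if $\lambda a_i-b_i/\lambda\le\epsilon$ for all $i$. Both hold for some $\lambda$ exactly when $\kappa_0\kappa_1\le1$, which gives the formula for $\epsilon_c$.

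A Gaussian law with covariance $\epsilon G_i$ satisfies LSI$(\epsilon\kappa_i)$. So (a) and the upper bound in (b) follow from Theorem~\ref{thm:rates}.
\end{proof}

The lower bound uses two standard inequalities. First, let $\mu,\nu$ be probability measures and let $f\ge0$ be bounded. Then
\begin{equation}\label{eq:hell}
\int f\,d\mu\le2\int f\,d\nu+2\sup f\cdot\min\{\KL\mu\nu,\KL\nu\mu\}.
\end{equation}
Indeed, $d\mu\le2d\nu+2(\sqrt{d\mu}-\sqrt{d\nu})^2$, and $\int(\sqrt{d\mu}-\sqrt{d\nu})^2$ is at most either divergence.

Second, $q^*$ is a nondegenerate Gaussian law, so the canonical correlations between $X_{t_i}$ and $X_{t_j}$, $i\neq j$, are bounded by some $\varrho<1$. Nelson's hypercontractivity theorem \cite{nelson} gives $\|\E^*[f(X_{t_i})|X_{t_j}]\|_2\le\|f\|_{1+\varrho^2}$. So for an event $A$ determined by $X_{t_i}$,
\begin{equation}\label{eq:hyper}
\E^*[1_A\,g(X_{t_j})]\le q^*(A)^\beta\,\big(\E^*g(X_{t_j})^2\big)^{1/2},\qquad \beta=\frac1{1+\varrho^2}>\frac12 .
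\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}(b), lower bounds]
Here $\kappa_0\kappa_1>1$.

\stage1 \emph{A direction in which the SB is narrow.}
We claim that there is a unit vector $e$ such that, with $s_i^2=e^\top\Sigma_ie$,
\begin{equation}\label{eq:direction}
2s_0s_1-2\,\E^*[\ip eX\ip eY]>\epsilon .
\end{equation}
For $\lambda>0$ let $T=(\lambda^{1/2}I_D,\ -\lambda^{-1/2}I_D)$ and
\[
\Gamma(\lambda)=TS_*T^\top=\lambda\Sigma_0+\lambda^{-1}\Sigma_1-\E^*[XY^\top+YX^\top].
\]
The inequality $\|\Gamma(\lambda)\|\le\epsilon$ is equivalent to $T^\top T\preceq\epsilon S_*^{-1}$. By \eqref{eq:precision} this means $\kappa_1\le\lambda\le1/\kappa_0$, which is impossible. So $\|\Gamma(\lambda)\|>\epsilon$ for all $\lambda$.

The norm tends to infinity as $\lambda\to0$ or $\infty$, so it has a minimizer $\lambda_*$. Its left and right derivatives there are the minimum and maximum of $e^\top\Gamma'(\lambda_*)e$ over unit vectors $e$ in the top eigenspace of $\Gamma(\lambda_*)$. The first is $\le0$ and the second is $\ge0$, so the form vanishes at some such $e$. For this vector $\lambda_*=s_1/s_0$, and $e^\top\Gamma(\lambda_*)e>\epsilon$ is \eqref{eq:direction}.

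\stage2 \emph{Constants and events.}
Put $U_n=\ip e{X_{t_n}}/((1-t_n)s_0+t_ns_1)$. Under every $q_\pi$ with $\pi\in\Pi(p_0,p_1)$, the variables $U_0$ and $U_{N+1}$ are standard normal, and
\[
U_n=(1-w_n)U_0+w_nU_{N+1}+\sigma_n\xi_n\qquad(1\le n\le N).
\]
Here $w_n\in(0,1)$ and $\sigma_n>0$ are constants, and $\xi_n$ is standard normal and independent of $(X,Y)$. By \eqref{eq:direction}, for $1\le n\le N$,
\[
\E^*U_n^2=1-t_n(1-t_n)\,\frac{2s_0s_1-2\,\E^*[\ip eX\ip eY]-\epsilon}{((1-t_n)s_0+t_ns_1)^2}<1 .
\]
Choose $\theta\in(0,1)$ with $\beta\theta^2>\frac12$. Then choose $\eta\in(0,1)$ so small that, for $1\le n\le N$,
\begin{equation}\label{eq:eta}
\E^*U_n^2<(1-\eta)^2,\qquad w\theta+(1-w)(1+\eta)\le1-2\eta\quad\text{for }w\in\{w_n,1-w_n\}.
\end{equation}
For a large parameter $R$ define
\begin{gather*}
E_0=\{U_0>R\},\qquad E_{N+1}=\{U_{N+1}>R\},\qquad P=E_0\cap E_{N+1},\\
E_n=\{U_n>(1-\eta)R\}\quad(1\le n\le N),\\
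A_0=\{\theta R<U_0\le R\},\qquad A_1=\{\theta R<U_{N+1}\le R\}.
\end{gather*}
Let $\delta=\pi^*(E_0)=\pi^*(E_{N+1})$. For fixed $a>0$, a standard normal variable exceeds $aR$ with probability $\delta^{a^2+o(1)}$ as $R\to\infty$.

Call a quantity \emph{negligible} if it is at most $\delta^{1+\gamma}$ for all $R\ge R_*$, where $\gamma>0$ and $R_*$ depend only on $\Sigma_0,\Sigma_1,\epsilon$ and the grid. In particular, they do not depend on $l$. We decrease $\gamma$ and increase $R_*$ finitely many times below.

By \eqref{eq:eta}, $q^*(E_n)$ is negligible for $1\le n\le N$. By \eqref{eq:hyper}, each of $\pi^*(P)$, $\pi^*(A_0\cap E_{N+1})$ and $\pi^*(A_1\cap E_0)$ is at most $\delta^{\beta\theta^2+1/2+o(1)}$, hence negligible.

\stage3 \emph{The initial coupling.}
Let $\alpha$ and $\alpha'$ be the restrictions of $\pi^*$ to $E_0\setminus E_{N+1}$ and $E_{N+1}\setminus E_0$. Both have mass $\delta'=\delta-\pi^*(P)\ge\delta/2$. We exchange their partners. With subscripts for marginals, put
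\[
\zeta=\frac{\alpha_X\otimes\alpha'_Y+\alpha'_X\otimes\alpha_Y}{2\delta'^2},\qquad
\pi_0=\pi^*-\alpha-\alpha'+2\delta'\zeta .
\]
The measure $2\delta'\zeta$ has the same marginals as $\alpha+\alpha'$, so $\pi_0\in\Pi(p_0,p_1)$. Also $\pi_0(P)=\delta$. Moreover $\|1_{A_0}(\pi_0-\pi^*)\|\le2\pi^*(A_0\cap E_{N+1})$ is negligible, and the same holds for $A_1$.

The probability measure $\zeta$ is at most $\delta'^{-2}p_0\otimes p_1$. Jensen's inequality for $e^{a(|x|^2+|y|^2)}$, with a small fixed $a>0$, shows that its second moment is $O(\log\frac1\delta)$. The logarithm of $d(p_0\otimes p_1)/d\pi^*$ is a quadratic polynomial, so $\KL\zeta{\pi^*}=O(\log\frac1\delta)$. By convexity of KL,
\begin{equation}\label{eq:H0}
H_0\le(1-2\delta')\log\frac1{1-2\delta'}+2\delta'\,\KL\zeta{\pi^*}\le C_0\,\delta\log\frac1\delta
\end{equation}
with $C_0$ independent of $R$. Write $q_l=q_{\pi_l}$ and $m_l=\proj(q_l)$. By Lemma~\ref{lem:defect}(ii), both $H_l$ and $\KL{m_l}{q^*}$ are at most $H_0$ for all $l$.

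\stage4 \emph{The strips $A_0,A_1$ stay close to equilibrium.}
We show that for all $l$,
\begin{equation}\label{eq:strip}
\|1_{A_i}(\pi_l-\pi^*)\|\le(l+1)\,\delta^{1+\gamma},\qquad i=0,1 .
\end{equation}
Let $m_l(dy|z)$ and $q^*(dy|z)$ be the conditional laws of $Y$ given $X_{t_1}=z$. They are defined for Lebesgue-a.e.\ $z$, because $X_{t_1}$ has a positive density under both processes. Put $d_l(z)=\|m_l(\cdot|z)-q^*(\cdot|z)\|\le2$. Pinsker's inequality and the chain rule give $\E_{m_l}d_l^2\le2H_0$. Then \eqref{eq:hell} gives $\E^*d_l^2\le12H_0$.

Both $m_l$ and $q^*$ are Markovian, so, integrating over $z$,
\[
(\pi_{l+1}-\pi^*)(dx,dy)=\int(q_l-q^*)(dx,dz)\,m_l(dy|z)+\int q^*(dx,dz)\,\big(m_l(dy|z)-q^*(dy|z)\big).
\]
Restrict $x$ to $A_0$. The first term is obtained from $1_{A_0}(\pi_l-\pi^*)$ by applying Markov kernels, so its norm is at most $\|1_{A_0}(\pi_l-\pi^*)\|$. By \eqref{eq:hyper} and \eqref{eq:H0}, the norm of the second term is at most
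\[
\E^*[1_{A_0}\,d_l(X_{t_1})]\le q^*(A_0)^\beta\sqrt{12H_0}\le\delta^{\beta\theta^2+1/2+o(1)},
\]
which is negligible. Induction gives \eqref{eq:strip} for $i=0$. For $i=1$, reverse time and condition on $X_{t_N}$.

\stage5 \emph{Each $E_n$ almost coincides with $P$.}
We show that for all $l$,
\begin{equation}\label{eq:sym}
q_l(E_n\triangle P)\le(l+1)\,\delta^{1+\gamma},\qquad1\le n\le N .
\end{equation}
Let $\omega=\max_n\mathbb P(\sigma_n\xi_n\ge\eta R)$, which is at most a fixed positive power of $\delta$. On $P\setminus E_n$ we have $\sigma_n\xi_n\le-\eta R$. So $q_l(P\setminus E_n)\le\delta\omega$, which is negligible. We cover $E_n\setminus P$ by three cases.
\begin{itemize}[leftmargin=*]
\item $\max(U_0,U_{N+1})>(1+\eta)R$. The marginals are fixed, so this has probability at most $\delta^{(1+\eta)^2+o(1)}$.
\item $A_0\cup A_1$ occurs. By \eqref{eq:strip}, $q_l(E_n\cap(A_0\cup A_1))\le q^*(E_n)+2(l+1)\delta^{1+\gamma}$.
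\item $(X,Y)$ lies in the remaining part $B$ of the complement of $P$. Then one of $U_0,U_{N+1}$ is at most $\theta R$, and the other is at most $(1+\eta)R$. By \eqref{eq:eta}, $E_n$ requires $\sigma_n\xi_n\ge\eta R$. So the function $f=1_B\,q^*(E_n|X,Y)$ is at most $\omega$, and \eqref{eq:hell} gives
\[
q_l(E_n\cap B)=\int f\,d\pi_l\le2q^*(E_n)+2\omega H_0 ,
\]
which is negligible by \eqref{eq:H0}.
\end{itemize}
Summing and decreasing $\gamma$ proves \eqref{eq:sym}.

\stage6 \emph{The mass of $P$ persists.}
We have $E_0\cap E_1\subset P\cup\bigcup_{n=1}^N(E_n\setminus E_{n+1})$. Since $m_l$ and $q_l$ agree on consecutive pairs,
\[
\pi_{l+1}(P)\ge q_l(E_0\cap E_1)-\sum_{n=1}^Nq_l(E_n\setminus E_{n+1})\ge\pi_l(P)-\sum_{n=1}^Nq_l(E_n\triangle P).
\]
The last step uses $P\cap E_1\subset E_0\cap E_1$ and $E_n\setminus E_{n+1}\subset(E_n\setminus P)\cup(P\setminus E_{n+1})$, with $P\setminus E_{N+1}=\emptyset$. By \eqref{eq:sym}, $\pi_l(P)\ge\delta-Nl^2\delta^{1+\gamma}$.

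Given a large $l$, choose $R$ so that $\delta=(2Nl^2)^{-1/\gamma}$. Then $\pi_l(P)\ge\delta/2$, while $\pi^*(P)\le\delta^{1+\gamma}$. By data processing,
\[
H_l\ge\Psi\big(\pi_l(P),\pi^*(P)\big)\ge\frac\delta2\Big(\gamma\log\frac1\delta-2\Big)\ge\frac\gamma4\,\delta\log\frac1\delta .
\]
By \eqref{eq:H0}, $H_0\le1$ for large $l$, so $\mathcal E_l\ge l^{-C}$ for some $C$. The same two bounds give $\Lambda_l\ge\gamma/(4C_0)$ for all large $l$. Since $\Lambda_{kl}\le\Lambda_l^k$ for all $k$ and $\Lambda_l\le1$, this forces $\Lambda_l=1$ for every $l$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gaussinit}]
Both projections preserve Gaussianity \cite[Theorems 3.7 and 3.8]{asbm}. By Lemma~\ref{lem:defect}(ii), it suffices to prove $J(\pi)\ge cH(\pi)$ for all Gaussian couplings $\pi$ with $H(\pi)\le H_0$.

Let $S$ be the covariance of $\pi$, and let $\lambda_i$ be the eigenvalues of $S_*^{-1/2}SS_*^{-1/2}$. Then $H(\pi)=\frac12\sum_i(\lambda_i-1-\log\lambda_i)$, so the $\lambda_i$ lie in a compact subset of $(0,\infty)$ determined by $H_0$. Hence there is $K$, independent of $\pi$, with $\|S^{-1}\|\le K$ and $\|S-S_*\|_F^2\le KH(\pi)$.

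Write the upper right block of $S^{-1}$ as $-(\epsilon^{-1}I_D+A)$. By \eqref{eq:precision}, $\log(d\pi/d\pi^*)$ is $x^\top Ay$ plus a quadratic function of $x$ and a quadratic function of $y$. The marginals of $\pi$ and $\pi^*$ agree, so
\[
H(\pi)\le\KL\pi{\pi^*}+\KL{\pi^*}\pi=\int x^\top Ay\,d(\pi-\pi^*)\le\|A\|_F\sqrt{KH(\pi)} .
\]
Thus $H(\pi)\le K\|A\|_F^2$.

Given $Z$, the pair $(X,Y)$ is Gaussian with precision matrix
\[
S^{-1}+\frac1{\sigma^2}\begin{pmatrix}(1-t)^2I_D&t(1-t)I_D\\t(1-t)I_D&t^2I_D\end{pmatrix}=\begin{pmatrix}Q_0&-A\\-A^\top&Q_1\end{pmatrix},\qquad\|Q_i\|\le K+\sigma^{-2}.
\]
With $W=Q_0^{-1/2}AQ_1^{-1/2}$, we conclude that
\[
J(\pi)=-\tfrac12\log\det(I_D-WW^\top)\ge\tfrac12\|W\|_F^2\ge\frac{\|A\|_F^2}{2(K+\sigma^{-2})^2}\ge\frac{H(\pi)}{2K(K+\sigma^{-2})^2}.\qedhere
\]
\end{proof}

\end{document}
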